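# Multi-Agent Minimal-Capacity Planning with Arbitrary Targets in Decreasing Consumption MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of identical agents must visit given targets infinitely often, with probability 1, using as small a resource capacity as possible. The environment is a consumption Markov decision process that is decreasing, meaning that every cycle consumes some resource. Cubuktepe, Blahoudek, and Topcu solved this problem in polynomial time when every target is a reload state. We treat arbitrary targets. For every $\varepsilon>0$, we compute in polynomial time a plan that uses at most $1+\varepsilon$ times the optimal capacity and at most $\lceil1/\varepsilon\rceil$ times as many agents. Unless P = NP, no smaller integer can replace $\lceil1/\varepsilon\rceil$. In particular, without extra agents the best approximation ratio for the capacity is then exactly 2. These results hold both for free and for prescribed initial states. When all targets are reload states, our algorithms are exact and have better running-time bounds than the earlier ones. With free initial states, they find the optimal capacities for all team sizes together in time proportional, up to logarithmic factors, to the number of reload states times the size of the model.

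## I. Introduction

Vehicles on a persistent monitoring mission alternate between inspecting locations and recharging. A designer must decide how many vehicles to deploy and how large their batteries should be. Consumption Markov decision processes (MDPs) [2], [3] describe such missions in stochastic environments: actions drain a resource, and reload states restore it.

Cubuktepe, Blahoudek, and Topcu [1] showed how to minimize the capacity of a team in polynomial time. They considered *target allocation*, where the agents may start anywhere, and *routing*, where each agent has an initial state to which it must be able to return. Their theorems assume that every target is a reload state, so each inspected location needs a charger. Remark 1 of [1] presents this assumption as a matter of exposition. We show that both problems become NP-hard without it, and we determine how well they can be approximated.

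*a) Our contribution.* We consider decreasing consumption MDPs. The synthesis algorithm of [2], which [1] calls as a subroutine, is proved under the same assumption. Let $T$ be the set of targets, $N$ the number of transitions, $\rho$ the number of reload states, and $k$ the number of initial states. Let $L=\log N\cdot\log(nW)$, where $n$ is the number of states and $W$ is the largest consumption.

1. **Arbitrary targets.** For every integer $f\ge1$, we achieve $1+1/f$ times the optimal capacity with $f$ times as many agents. The time is $O(\rho NL)$ for allocation and polynomial for routing (Theorems 4 and 5).
2. **Optimality.** For $0<\varepsilon<1$ and capacity factor $1+\varepsilon$, the team-size factors achievable for allocation are exactly the approximation ratios achievable for vertex cover in $\lceil1/\varepsilon\rceil$-uniform hypergraphs. By known hardness results, the best integer factor for both problems is $\lceil1/\varepsilon\rceil$ unless P = NP (Theorem 8, our main result).
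3. **Exact solutions.** When all targets are reload states, we solve allocation for all team sizes in total time $O(\rho NL)$, and routing in time $O(k\rho NL)$. When all initial states are reload states, we solve routing exactly for arbitrary targets (Theorems 5 and 6).

For comparison, [1] runs a separate binary search for every pair of targets, and for every pair of a target and an initial state. Even with our reachability routine, this gives bounds of $O(|T|^2\rho NL)$ for allocation and $O(|T|(|T|+k)\rho NL)$ for routing.

*b) Related work.* The closest work is [1]. Consumption games were introduced in [4], and single-agent synthesis for a given capacity is treated in [2], [3]. Other multi-agent formulations minimize expected cover time in an MDP [5], or visit latency and team size under recharging constraints [6]. We know of no earlier approximation or hardness result for minimal-capacity planning with targets outside the reload states.

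We borrow several techniques. End components come from [7], and worst-case shortest paths from [8], [9]. Our decomposition combines the multi-label Dijkstra search described by Har-Peled [10] with the doubling search for small bottom components of Chatterjee and Henzinger [11]. The recursion over capacities follows Tarjan's clustering by strong components [12]. The covering algorithms [13], [14] and the search with a relaxed decision procedure [15] are classical.

*c) Organization and outline of the techniques.* Sections II and III give the definitions and the problems. Section IV reduces both problems to covering the targets by *regions*, which are sets of reload states among which one agent can circulate. The central observation is that two regions that reach a common target with similar resource levels merge after a small increase in capacity. Section V presents the algorithms, and Section VI proves the matching lower bound.

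## II. Preliminaries

### A. Consumption Markov Decision Processes

**Definition 1** (Consumption MDP). A consumption MDP $\mathcal M=(S,A,\Delta,\gamma,R)$ has finite sets of states $S$ and actions $A$, transition probabilities $\Delta(s,a,s')$, consumptions $\gamma(s,a)\in\mathbb N$, and reload states $R\subseteq S$. It is *decreasing* if every cycle has positive total consumption.

**All consumption MDPs in this paper are decreasing.** Each state may have its own nonempty set of available actions. A transition is a triple with $\Delta(s,a,s')>0$. We assume $n\ge2$ and $R\neq\emptyset$. Consumptions are given in binary, and running times count arithmetic operations.

For a capacity $c\in\mathbb N$, a *configuration* is a pair $(s,\ell)$ with $\ell\in\{0,\dots,c\}$, where $\ell=c$ if $s\in R$. An action $a$ is *enabled* there if $\gamma(s,a)\le\ell$. With probability $\Delta(s,a,s')$, it leads to $(s',c)$ if $s'\in R$, and to $(s',\ell-\gamma(s,a))$ otherwise. This defines a finite MDP $\mathcal M_c$. Because $\mathcal M$ is decreasing, every cycle and every infinite path of $\mathcal M_c$ contains a reload state.

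A strategy maps histories of states and actions to actions. It is *safe* from a configuration if it only ever plays enabled actions. A safe strategy stays safe when the initial level or the capacity grows.

We write $s\Rightarrow_c u$ if some safe strategy from $(s,c)$ reaches $u$ almost surely. In the notation of [1], this means $\mathit{MinCap}(s,u)\le c$. If $r\in R$, then $s\Rightarrow_c r$ and $r\Rightarrow_c u$ imply $s\Rightarrow_c u$.

**Fact 1** ([7]). Under any safe strategy, almost surely the set $F$ of configuration–action pairs used infinitely often is an *end component*. That is, every successor of a pair in $F$ occurs in a pair of $F$, and the configurations of $F$ are strongly connected through the actions of $F$.

### B. Allocations and Assignments

An *allocation* is a partition of the target set. A nonempty set $P$ of targets is *$c$-patrollable* if, from some configuration of $\mathcal M_c$, a safe strategy almost surely visits every state of $P$ infinitely often.

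A state $i$ *$c$-serves* $P$ if such a strategy exists from $(i,c)$ and, from every configuration it can produce, some safe strategy reaches $i$ almost surely. This spells out the requirement of [1] that an agent can return on request. An *assignment* maps each part of an allocation to an initial state that serves it. Both properties are preserved when $c$ grows.

### C. Hypergraphs and Vertex Covers

A *vertex cover* of a hypergraph is a set of vertices that meets every edge. Let $\mathrm{VC}_f$ be the problem of finding a smallest cover when every edge has exactly $f$ vertices. Allowing smaller nonempty edges does not change its approximability. Indeed, one can pad each edge with private vertices and later exchange a chosen private vertex for an original vertex of its edge.

**Fact 2.** For fixed $f\ge2$ and $\beta\ge1$, approximating $\mathrm{VC}_f$ within $\beta$ is NP-hard in each of these cases:

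- (a) $f=2$ and $\beta=1$ [16];
- (b) $f=3$ and $\beta<1+\sqrt2$, or $f\ge4$ and $\beta<f$ [17];
- (c) $f=2$ and $\beta<2$ [18];
- (d) $\beta<f$, assuming the Unique Games Conjecture [19].

Parts (b) and (c) come from recent preprints. We use Fact 2 only in parts (b)–(d) of Theorem 8.

**Remark 1.** The result of [17] is stated for vertex weights $w$, and a standard copying argument removes them. Let there be $p$ vertices, let $\tau>0$ be the optimal weight, and compute $w_0\in[\tau,f\tau]$ by [13]. For a constant $\eta>0$, put $\theta=\eta w_0/(fp)$ and $\mu=\beta(1+\eta)w_0$. Replace each vertex $v$ by $\lfloor\min\{w(v),\mu\}/\theta\rfloor+1=O(p)$ copies. Replace each edge by all choices of one copy of each of its vertices.

A set covers the new hypergraph exactly when the vertices with all their copies in the set cover the old one. The new optimum is at most $(1+\eta)\tau/\theta$, so a $\beta$-approximate cover has at most $\beta(1+\eta)\tau/\theta\le\mu/\theta$ elements. It cannot contain all copies of a vertex heavier than $\mu$, and thus it yields a cover of weight at most $\beta(1+\eta)\tau$.

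## III. Problem Statement

We study the two problems of [1] for an arbitrary nonempty set $T\subseteq S$.

**Problem 1** (Target allocation). Given $\mathcal M$, $T$, and $m\geq1$, find the least capacity $\mathrm{OPT}_m$ for which $T$ has an allocation into at most $m$ patrollable sets, together with such an allocation.

**Problem 2** (Routing). Given $\mathcal M$, $T$, and a set $I\subseteq S$ of $k\geq 1$ initial states, find the least capacity $\mathrm{OPT}_I$ for which some allocation has an injective assignment to $I$, together with the allocation and the assignment.

An *$(\alpha,\beta)$-approximation* is a polynomial-time algorithm that, whenever the optimum is finite, returns a solution with at most $\alpha$ times the optimal capacity and a relaxed team size. For Problem 1, it may use up to $\beta m$ parts. For Problem 2, $\beta$ is an integer, and it may assign up to $\beta$ parts, each with its own agent, to every initial state.

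**Example 1.** Take reload states $1,2,3$ and a non-reload target $t_{uv}$ for each pair $u<v$. The moves $u\to t_{uv}$ and $t_{uv}\to v$ consume 1, and the reverse moves consume 9.

Any two targets are 10-patrollable from their common neighbor, so all pairwise costs used in [1] are at most 10. An agent that patrols all three targets must at some point travel from a higher to a lower reload state, which consumes 18. Hence $\mathrm{OPT}_1=18$, and the reduction of [1] does not extend to this instance.

## IV. Approach

We first describe the sets of states that one agent can patrol. We then reduce both problems to covering problems.

### A. Regions

Let $X\subseteq R$. Define $D_X(s,a)$ as the least $\ell$ for which some strategy that begins by playing $a$ in $s$ guarantees the following on every run: a reload state is entered after at least one step, the first such state lies in $X$, and at most $\ell$ is consumed until then. If there is no such $\ell$, put $D_X(s,a)=\infty$.

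Let $d_X(s)=\min_aD_X(s,a)$. Let $e_X$ equal $0$ on $X$, $\infty$ on $R\setminus X$, and $d_X$ elsewhere. Then
$$D_X(s,a)=\gamma(s,a)+\max\{e_X(s'):\Delta(s,a,s')>0\}.\tag{1}$$
The generalized Dijkstra algorithm [8], [9] computes these values in time $O(N\log N)$. It settles states in order of $e_X$ and evaluates an action once all its successors are settled. Each settled value exceeds the previous one by at most $W$, so all finite values of $D_X$ are at most $nW$.

An action $a$ is *$X$-admissible* at $(s,\ell)$ if $D_X(s,a)\le\ell$. By (1), such an action is enabled. Moreover, each successor is either a reload configuration in $X$ or a non-reload configuration with an $X$-admissible action. The following converse also holds.

**Lemma 1.** *Let $F$ be a set of enabled configuration–action pairs of $\mathcal M_c$. Suppose that each successor of a pair in $F$ is either $(r,c)$ with $r\in X$, or a non-reload configuration occurring in $F$. Then all pairs in $F$ are $X$-admissible.*

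*Proof.* Start with a pair $((s,\ell),a)\in F$ and keep playing actions of $F$. Every run enters a reload state, because $\mathcal M$ is decreasing. The first such state lies in $X$. All actions played were enabled, so at most $\ell$ was consumed. ∎

An *$(X,c)$-trip* is a path of $\mathcal M_c$ that starts in $X$, uses only $X$-admissible actions, and ends when it next enters a reload state. That state lies in $X$. Every admissible path from $X$ that has not yet entered a reload state again, and has at least one step, extends to a trip. We use the following notation.

- $K_c(X)$ is the set of configurations on $(X,c)$-trips.
- $V_c(X)$ is the set of states on these trips.
- $G_c(X)$ is the directed graph on $X$ with an arc $(r,r')$ whenever a trip leads from $r$ to $r'$. Loops are allowed.

**Definition 2** (Region). A set $X\subseteq R$ is *$c$-stable* if $G_c(X)$ is strongly connected and has an arc. A *$c$-region* is an inclusion-maximal $c$-stable set.

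If $X\subseteq X'$ and $c\le c'$, every $(X,c)$-trip becomes an $(X',c')$-trip when its levels are raised by $c'-c$. Thus $G_c(X)$ and $V_c(X)$ grow with $X$ and $c$, and the union of two intersecting $c$-stable sets is $c$-stable. Consequently, the $c$-regions are disjoint, and each lies in a unique $c'$-region. There are no $0$-regions. The sets $V_c(X)$ of different regions may overlap, but $V_c(X)\cap R=X$.

**Lemma 2.**

- *(a) If $X$ is $c$-stable, then from every configuration in $K_c(X)$ some safe strategy stays in $K_c(X)$ and almost surely visits each of its configurations infinitely often.*
- *(b) Under any safe strategy in $\mathcal M_c$, for almost every run there is a $c$-region $X$ such that $V_c(X)$ contains all states visited infinitely often. These states include a member of $X$.*

*Proof.* (a) The set $K_c(X)$ is closed under $X$-admissible actions. By stability, each of its configurations has such an action, and these actions make it strongly connected. At each configuration, play its admissible actions in round-robin order. Almost surely, if a configuration is visited infinitely often, so are all its successors under admissible actions. Strong connectivity gives the claim.

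(b) Let $F$ be the end component from Fact 1, and let $X'\ne\emptyset$ be its set of reload states. By Lemma 1, its pairs are $X'$-admissible. A closed walk through all configurations of $F$ therefore splits into $(X',c)$-trips. So $X'$ is $c$-stable, and $V_c(X')$ contains all states of $F$. Take the region containing $X'$. ∎

The next lemma is the source of the trade-off.

**Lemma 3.** *Let $X$ and $Y$ be $c$-stable, with $(t,x)\in K_c(X)$ and $(t,y)\in K_c(Y)$.*

- *(a) If $x\ge y$, then $r\Rightarrow_c r'$ for all $r\in X$ and $r'\in Y$.*
- *(b) If $|x-y|\le\delta$ with $\delta\in\mathbb N$, then $X\cup Y$ is $(c+\delta)$-stable.*

*Proof.* (a) Use Lemma 2(a) to reach $(t,x)$ from $r$. Then follow the strategy that Lemma 2(a) gives for $Y$ from $(t,y)$. It is also safe from $(t,x)$, and it reaches $r'$ almost surely.

(b) If $t\in R$, then $t\in X\cap Y$ and the union is already $c$-stable. Otherwise, join the part of an $(X,c)$-trip before $(t,x)$ to the part of a $(Y,c)$-trip after $(t,y)$. With capacity $c+\delta$, the first part arrives at $t$ with level $x+\delta\ge y$. Hence every action on the joined path is $(X\cup Y)$-admissible, and $G_{c+\delta}(X\cup Y)$ has an arc from $X$ to $Y$. By symmetry it has an arc from $Y$ to $X$. It also contains the strongly connected graphs $G_c(X)$ and $G_c(Y)$. ∎

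### B. Solution of Target Allocation

For $c\le c'$, let $H(c,c')$ be the hypergraph whose vertices are the $c'$-regions and which has, for every $t\in T$, the edge
$$E_t=\{Y: Y\text{ contains a }c\text{-region }X\text{ with }t\in V_c(X)\}.$$
Visits are measured at the smaller capacity, and regions are merged at the larger one. This keeps the edges small.

**Theorem 1.** *The hypergraph $H(c,c')$ has the following properties.*

- *(a) If $\mathrm{OPT}_m\le c$, it has a vertex cover of size at most $m$.*
- *(b) Every vertex cover $\mathcal C$ yields an allocation into at most $|\mathcal C|$ sets that are $c'$-patrollable.*
- *(c) If $c'=c+\lfloor c/f\rfloor$ for an integer $f\ge1$, then $|E_t|\le f$ for all $t$. If $t\in R$, then $|E_t|\le1$ for every $c'\geq c$.*

*Proof.* **An allocation gives a cover.** By Lemma 2(b), each $c$-patrollable part lies in $V_c(X)$ for some $c$-region $X$. The $c'$-regions containing these regions form a cover.

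**A cover gives an allocation.** Allocate each target $t$ to some $Y\in\mathcal C\cap E_t$. Then $t\in V_{c'}(Y)$, and Lemma 2(a) applies.

**The edges are small.** Let $\delta=\lfloor c/f\rfloor$. Since $f(\delta+1)\ge c+1$, the levels $0,\dots,c$ split into at most $f$ intervals of at most $\delta+1$ integers. For each $c$-region $X$ with $t\in V_c(X)$, choose a level $x$ with $(t,x)\in K_c(X)$. By Lemma 3(b), regions whose levels fall in the same interval lie in the same $(c+\delta)$-region. Thus $|E_t|\le f$. Finally, a reload state belongs to $V_c(X)$ for at most one $c$-region $X$. ∎

### C. Solution of Routing

A $c$-region $X$ is *linked* to a state $i$ if $i\Rightarrow_c r$ and $r\Rightarrow_c i$ for some $r\in X$. By Lemma 2(a), the choice of $r$ does not matter. An agent may end up in different regions on different runs, but one region always suffices.

**Theorem 2.** *A state $i$ $c$-serves a nonempty set $P$ if and only if $P\subseteq V_c(X)$ for some $c$-region $X$ linked to $i$. If $i\in R$, then $X$ is linked to $i$ if and only if $i\in X$.*

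*Proof.* **A linked region suffices.** The agent moves from $i$ to some $r\in X$ and then patrols as in Lemma 2(a). From every configuration produced, it can safely reach $r$, and then $i$, almost surely.

**A linked region exists.** Fix a strategy with which $i$ serves $P$. Let $\mathcal X$ be the family of regions that arise with positive probability in Lemma 2(b). Every $X\in\mathcal X$ satisfies $P\subseteq V_c(X)$. The strategy can produce a configuration $(r,c)$ with $r\in X$, so $r\Rightarrow_c i$. It also reaches $\bigcup\mathcal X$ almost surely.

Fix $t\in P$. For each $X\in\mathcal X$, choose a level at which $t$ occurs in $K_c(X)$, and let $Y\in\mathcal X$ have the lowest chosen level. By Lemma 3(a), any fixed state of $Y$ can be reached safely and almost surely from every state of $\bigcup\mathcal X$, and hence from $i$. So $Y$ is linked to $i$.

**Reload initial states.** A region containing $i$ is linked to $i$. Conversely, let $i\in R$ and $r\in X\setminus\{i\}$ satisfy $i\Rightarrow_c r\Rightarrow_c i$. Alternating the two strategies is safe and almost surely visits both states infinitely often. By Lemma 2(b), they lie in the same region. ∎

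## V. Solving the Covering Problems

The MDP $\mathcal M_c$ can be exponentially large. We now compute regions and links without constructing it, and then solve the two problems.

### A. Computing Regions and Links

**Lemma 4.** *Let $X\subseteq R$ be partitioned into blocks, and let $1\le q\le2\rho$. In time $O(qN\log N)$ we can list, for every $r\in X$, either $q$ distinct blocks to which $r$ has an arc in $G_c(X)$, or all such blocks if there are fewer than $q$.*

*Proof.* Compute $D_X$. Form a graph on the non-reload states and two copies $r^{\rm out},r^{\rm in}$ of each $r\in X$. Each transition $(s,a,s')$ with $s\notin R\setminus X$ and $D_X(s,a)\le c$ gives an edge from $s$ to $s'$, where reload states are left through their out-copies and entered through their in-copies. Label this edge by the map
$$\varphi(x)=\max\{D_X(s,a),\ \gamma(s,a)+x\}.$$
The *value* of a path with labels $\varphi_1,\dots,\varphi_j$ is $\varphi_1(\cdots\varphi_j(0)\cdots)$. It is the least starting level at which all actions of the path are admissible. So $(r,r')$ is an arc of $G_c(X)$ exactly when some path from $r^{\rm out}$ to $r'^{\rm in}$ has value at most $c$.

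Initialize a heap with the triples $(0,r^{\rm in},B)$, where $B$ is the block of $r$. Repeatedly extract a triple $(x,v,B)$ with least key $x$. Discard it if $v$ has already accepted $B$ or has accepted $q$ blocks. Otherwise $v$ *accepts* $B$ with key $x$, and we insert $(\varphi(x),u,B)$ for every edge $(u,v)$ whose label satisfies $\varphi(x)\le c$. The list of $r$ consists of the blocks accepted by $r^{\rm out}$.

**Complexity.** Each edge causes at most $q$ insertions. Storing accepted blocks in search trees gives the stated bound.

**Correctness.** Every acceptance is witnessed by a path of value at most $c$. Conversely, suppose $v$ has a path of value $x\le c$ to an in-copy in $B$. We claim that $v$ accepts $B$ with key at most $x$, or accepts $q$ blocks with keys at most $x$.

Keys are extracted in nondecreasing order because $\varphi(y)\ge y$. The claim therefore holds whenever some $(y,v,B)$ with $y\le x$ is inserted. This covers the empty path. For a longer path, let $v'$ be its second vertex and $x'$ the value of the remainder, and apply induction to $v'$.

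- If $v'$ accepts $B$ with key at most $x'$, monotonicity of $\varphi$ gives such an insertion for $v$.
- Otherwise, $v'$ accepts $q$ blocks with keys at most $x'$. Then $q$ triples with distinct blocks and keys at most $x$ are inserted for $v$, so $v$ accepts $q$ blocks with keys at most $x$. ∎

A *sink component* of a directed graph is a maximal strongly connected set of vertices that no arc leaves.

> **Algorithm 1: Region decomposition**
>
> **Input:** A capacity $c$ and a partition $\mathcal P$ of $X\subseteq R$ into blocks, each a singleton or $c$-stable.
>
> **Output:** The maximal $c$-stable subsets of $X$.
>
> While $X\ne\emptyset$:
>
> 1. For $q=2,4,8,\dots$, compute the lists of Lemma 4 and the graph they define on the blocks. Stop when this graph has a sink component $\mathcal B$ in which every state has a list shorter than $q$.
> 2. Let $C=\bigcup\mathcal B$. Output $C$ if one of its states has a nonempty list.
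> 3. Remove $C$ from $X$ and $\mathcal B$ from $\mathcal P$.

**Theorem 3.** *Algorithm 1 is correct and runs in time $O(|\mathcal P|N\log N)$. All $c$-regions $X$ and all sets $V_c(X)$ can be computed in time $O(\rho N\log N)$.*

*Proof.* **Complexity.** Consider $G_c(X)$ with its blocks contracted. If it has a sink component with fewer than $q$ blocks, then all lists in that component are complete and shorter than $q$, so Step 1 stops. Conversely, the lists in $\mathcal B$ are complete, so $\mathcal B$ is a sink component of the contracted graph.

The final $q$ therefore satisfies $q\le2|\mathcal B|$: either $q=2$, or the attempt with $q/2$ failed. One iteration thus costs $O(|\mathcal B|N\log N)$ and removes $|\mathcal B|$ blocks.

**Correctness.** Each block is strongly connected in $G_c(X)$, so $C$ is a sink component of $G_c(X)$. Every stable subset of $X$ is strongly connected in $G_c(X)$, and hence lies in $C$ or in $X\setminus C$.

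All $(X,c)$-trips from $C$ end in $C$. Lemma 1, applied to the pairs on these trips, shows that they are $(C,c)$-trips. So $C$ is stable if it contains an arc, and otherwise it has no stable subset. Induction on $|X|$ proves correctness.

**Visited states.** Run the algorithm on $R$ with singleton blocks. For each region $X$, run Dijkstra's algorithm from $X$ to find the least consumption $x(s)$ with which a trip reaches each non-reload state $s$. Put $x=0$ on $X$, and use an action $a$ at $s$ only if $x(s)+D_X(s,a)\le c$. This is correct because a cheaper arrival only enlarges the set of admissible actions. The states reached form $V_c(X)$. ∎

The next lemma adapts the reduction of almost-sure reachability to a Büchi objective from [3].

**Lemma 5.** *For a state $u$ and $c\ge1$, the set $\{s:s\Rightarrow_c u\}$ can be computed in time $O(\rho N\log N)$.*

*Proof.* Let $X^*$ be the largest $X\subseteq R$ with $d_X(r)\le c$ for all $r\in X$. Repeatedly deleting violating states finds it in at most $\rho+1$ rounds. A configuration $(s,\ell)$ has a safe strategy exactly when $e_{X^*}(s)\le\ell$ [2]. Indeed, under this condition $X^*$-admissible actions can be played forever. Conversely, by Lemma 1 the reload states that a safe strategy can visit form such a set $X$, and its actions are $X$-admissible.

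Put $h=e_{X^*}(u)$. If $h>c$, the answer is empty. Otherwise, build $\mathcal M^u$ as follows. Add a reload state $g$, and replace the actions of $u$ by one move to $g$ with consumption $h$. Give $g$ a move with consumption 1 to every reload state, including itself. This MDP is decreasing and has $O(N)$ transitions. By the choice of $h$, we have $s\Rightarrow_c u$ in $\mathcal M$ exactly when $s\Rightarrow_c g$ in $\mathcal M^u$.

Work in $\mathcal M^u$, and compute the region $Z$ containing $g$. We claim that, for $s\ne g$, the relation $s\Rightarrow_c g$ holds exactly when $d_Z(s)\le c$. If $d_Z(s)\le c$, the agent moves to $Z$ and uses Lemma 2(a).

For the converse, let $Z'$ be the set of reload states $r$ with $r\Rightarrow_c g$, and take a strategy witnessing $s\Rightarrow_c g$. Every reload state that it can enter up to the first visit to $g$ belongs to $Z'$. By Lemma 1, its actions before that visit are $Z'$-admissible. Hence $d_{Z'}(s)\le c$, and if $s\in Z'$, then $G_c(Z')$ has a path from $s$ to $g$. Since $g$ has an arc to every state of $Z'$, the set $Z'$ is stable. Thus $Z'\subseteq Z$ and $d_Z(s)\le c$. ∎

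**Lemma 6.** *If $\mathrm{OPT}_m$ or $\mathrm{OPT}_I$ is finite, it is at most $U=6n^2W$.*

*Proof.* Deleting cycles shortens any trip to at most $2n$ steps while keeping its endpoints and one chosen state. Every action on it satisfies $D_X\le nW$, so the shortened path is a trip for capacity $3nW$. Hence $G_c(X)$ and $V_c(X)$ are constant for $c\ge3nW$.

In Lemma 5, $X^*$ and $h$ are constant for $c\ge nW$. The MDP $\mathcal M^u$ has $n+1$ states and consumptions at most $nW$. The same argument shows that $Z$, and with it $\Rightarrow_c$, is constant for $c\ge3(n+1)nW$. By Theorem 1 with $c'=c$ and by Theorem 2, feasibility is constant for $c\ge U$. ∎

### B. Solving Target Allocation

> **Algorithm 2: Test of a capacity $c$ for Problem 1**
>
> 1. Put $c'=c+\lfloor c/f\rfloor$ and build $H(c,c')$. Reject if an edge is empty.
> 2. Choose a maximal family of pairwise disjoint edges, and let $\mathcal C$ be their union.
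> 3. Reject if $|\mathcal C|>fm$. Otherwise accept, and return $c'$ with the allocation given by $\mathcal C$.

**Theorem 4.** *For every integer $f\ge1$, Problem 1 has a $(1+1/f,f)$-approximation that runs in time $O(\rho NL)$. Moreover, any polynomial-time $\beta$-approximation for $\mathrm{VC}_f$ gives a $(1+1/f,\beta)$-approximation.*

*Proof.* **Correctness.** By maximality, $\mathcal C$ is a cover. If $c\ge\mathrm{OPT}_m$, Theorem 1 shows that no edge is empty, that at most $m$ edges are pairwise disjoint, and that each has at most $f$ vertices. So the test accepts.

The test rejects $0$. If it rejects $U$, the instance is infeasible by Lemma 6. Otherwise, perform a binary search that maintains a rejected lower endpoint and an accepted upper endpoint. This does not require the test to be monotone. The search ends with $c-1$ rejected and $c$ accepted. Thus $c\le\mathrm{OPT}_m$ and $c'\le(1+1/f)\mathrm{OPT}_m$. The allocation is valid by Theorem 1(b).

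For the second claim, compute $\mathcal C$ with the given algorithm and replace $fm$ by $\beta m$.

**Complexity.** There are $O(\log U)$ tests. Each applies Theorem 3 twice and takes $O(\rho|T|)$ further steps. ∎

**Remark 2.** The same search can use $H(c,c)$, so that no extra capacity is needed. The greedy set-cover algorithm then gives a $(1,1+\ln|T|)$-approximation. For fixed $m$, trying all sets of at most $m$ regions solves Problem 1 exactly in polynomial time.

### C. Solving Routing

**Theorem 5.**

- *(a) For every integer $f\ge1$, Problem 2 has a $(1+1/f,f)$-approximation. For $f=1$, it runs in time $O(k\rho NL)$.*
- *(b) If $T\subseteq R$, Problem 2 can be solved exactly in time $O(k\rho NL)$.*
- *(c) If $I\subseteq R$, Problem 2 can be solved exactly in time $O(\rho NL)$.*

*Proof.* In each case we describe a test for the binary search of Theorem 4.

**The general test.** Put $c'=c+\lfloor c/f\rfloor$ and build $H(c,c')$. Find the links at capacity $c'$ by applying Lemma 5 to each initial state and to one state of each $c'$-region. Introduce a variable $z_{Y,i}\ge0$ for each linked pair. Accept if the following linear program is feasible:
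$$\sum_Yz_{Y,i}\le1\quad(i\in I),\qquad\qquad\sum_{Y\in E_t}\sum_iz_{Y,i}\ge1\quad(t\in T).\tag{2}$$

**The test accepts every $c\ge\mathrm{OPT}_I$.** Take a solution with capacity $c$. For each initial state $i$ that it uses, Theorem 2 gives a linked $c$-region $X_i$ such that $V_c(X_i)$ contains the targets of $i$. The $c'$-region $Y_i\supseteq X_i$ is linked to $i$ at capacity $c'$. Setting $z_{Y_i,i}=1$ and all other variables to 0 satisfies (2).

**An accepted test gives a solution.** Let $\mathcal C=\{Y:\sum_iz_{Y,i}\ge1/f\}$. Since $|E_t|\le f$, this is a cover. For $\mathcal A\subseteq\mathcal C$, let $\Gamma(\mathcal A)$ be the set of initial states linked to a member of $\mathcal A$. Then
$$|\mathcal A|/f\le\sum_{Y\in\mathcal A}\sum_iz_{Y,i}\le|\Gamma(\mathcal A)|.$$
By Hall's theorem, $\mathcal C$ can be matched along links into $f$ copies of $I$. Compute such a matching, and allocate the targets as in Theorem 1(b). By Theorem 2, the matching is an assignment for capacity $c'$.

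**Edges with at most one vertex.** If $f=1$, every edge has at most one vertex. If $T\subseteq R$, this holds already for $c'=c$, and using $c'=c$ makes the search exact. In both cases, the two preceding paragraphs show that it suffices to check that no edge is empty and that $\bigcup_tE_t$ can be matched into $I$.

Reject if this union has more than $k$ regions. Otherwise, at most $2k$ applications of Lemma 5 give the required links. Augmenting paths find the matching in time $O(k\rho^2)$. Since $\rho\le N$, the test takes time $O(k\rho N\log N)$.

**Reload initial states.** Let $I\subseteq R$. By Theorem 2, capacity $c$ is feasible exactly when the sets $V_c(X)$ of the regions meeting $I$ cover $T$. Theorem 3 decides this in time $O(\rho N\log N)$. ∎

### D. Algorithmic Improvements for Reload Targets

In the setting of [1], one recursion can replace the binary searches for all team sizes.

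**Theorem 6.** *If $T\subseteq R$, the values $\mathrm{OPT}_1,\dots,\mathrm{OPT}_{|T|}$ and a forest representing optimal allocations for the finite ones can be computed in total time $O(\rho NL)$.*

*Proof.* Partition $R$ into *$c$-classes*: the $c$-regions, and singletons for the remaining states. These partitions coarsen as $c$ grows, and all $0$-classes are singletons.

The procedure $\mathrm{Refine}(X,\mathcal P,a,b)$ receives a $b$-class $X$ and its partition $\mathcal P$ into $a$-classes. It stops if $|\mathcal P|=1$. Otherwise, if $b=a+1$, it records that the members of $\mathcal P$ merge at capacity $b$.

In the remaining case, let $c=\lfloor(a+b)/2\rfloor$. Every $c$-region that meets $X$ lies in $X$, so Algorithm 1 with input $\mathcal P$ yields the partition $\mathcal P'$ of $X$ into $c$-classes. We call $\mathrm{Refine}(X,\mathcal P',c,b)$. For every $Y\in\mathcal P'$, we also call $\mathrm{Refine}(Y,\mathcal P_Y,a,c)$, where $\mathcal P_Y$ consists of the members of $\mathcal P$ inside $Y$. We start from each $U$-class with singleton blocks, $a=0$, and $b=U$.

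**Complexity.** A call with $|\mathcal P|\ge2$ costs $O((|\mathcal P|-1)N\log N)$, excluding its recursive calls. Moreover,
$$(|\mathcal P'|-1)+\sum_{Y\in\mathcal P'}(|\mathcal P_Y|-1)=|\mathcal P|-1.$$
Each of the $O(\log U)$ recursion levels therefore costs $O(\rho N\log N)$.

**Correctness.** The recorded merges form a forest that describes the $c$-classes for all $c\le U$. By Theorem 1 with $c'=c$, capacity $c$ suffices for $m$ agents exactly when every target lies in a $c$-region and at most $m$ classes meet $T$. These classes then define the allocation.

A target $t$ first lies in a region at the smaller of $d_{\{t\}}(t)$ and the capacity of its first merge. Computing these values takes time $O(\rho N\log N)$. A sweep through the merges in order of capacity then gives every $\mathrm{OPT}_m$. ∎

## VI. Optimality of the Trade-off

We now generalize Example 1 so that $f$ regions reach each target at evenly spaced levels.

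**Theorem 7.** *Fix $0<\varepsilon<1$ and $\beta\ge1$, and let $f=\lceil1/\varepsilon\rceil$. If Problem 1 or Problem 2 has a $(1+\varepsilon,\beta)$-approximation, then $\mathrm{VC}_f$ has a polynomial-time $\beta$-approximation. This holds even if the approximation only handles deterministic consumption MDPs whose consumptions are positive and bounded in terms of $\varepsilon$.*

*Proof.* We have $f\ge2$ and $\varepsilon(f-1)<1$. Choose an integer $\Lambda$ with $\Lambda(1-\varepsilon(f-1))>2\varepsilon$, and put $c=(f-1)\Lambda+2$. Then
$$(1+\varepsilon)c<c+\Lambda.\tag{3}$$

**Construction.** Take an $f$-uniform hypergraph on $\{1,\dots,p\}$ without isolated vertices. Its vertices are reload states. For each edge $e=\{v_1<\dots<v_f\}$, add a non-reload target $t_e$ and, for $j=1,\dots,f$, two moves:

- $v_j\to t_e$, with consumption $(j-1)\Lambda+1$;
- $t_e\to v_j$, with consumption $(f-j)\Lambda+1$.

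Traveling from $v_j$ through $t_e$ to $v_{j'}$ consumes $c+(j-j')\Lambda$.

For Problem 1, allow $m$ agents. For Problem 2, add $m$ non-reload initial states and a reload state $z$ whose only move is a loop with consumption 1. For each initial state $i$ and each vertex $v$, add the moves $i\to v$, $v\to i$, and $i\to z$, with consumptions $c$, $c-1$, and $1$, respectively.

**A cover of size at most $m$ gives a solution with capacity $c$.** An agent at $v$ can make a round trip to each $t_e$ with $v\in e$, consuming exactly $c$. In Problem 2, it can reach $v$ from any initial state $i$. It can also return from $v$ to $i$ and then remain safe by moving to $z$.

**A solution with capacity below $c+\Lambda$ gives a cover.** Passing through a target to a smaller vertex consumes at least $c+\Lambda$. Passing between vertices through an initial state consumes $2c-1\ge c+\Lambda$. So the vertices visited by a safe run form a nondecreasing sequence.

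If the run visits targets infinitely often, this sequence is infinite and eventually equal to some $v$. Every target $t_e$ visited infinitely often then satisfies $v\in e$. Hence the edges in each part of the allocation have a common vertex. Choosing one for each part gives a cover with at most as many vertices as there are parts.

**The approximation algorithm.** Run the assumed algorithm, within its time bound, for $m=1,\dots,p$, and keep the smallest cover obtained. When $m$ is the minimum cover size $\tau$, the optimal capacity is at most $c$. By (3), the returned capacity is below $c+\Lambda$. In either problem, the returned allocation has at most $\beta\tau$ parts. ∎

**Theorem 8** (Main result). *Consider decreasing consumption MDPs with arbitrary targets. Fix $0<\varepsilon<1$, and let $f=\lceil1/\varepsilon\rceil$.*

- *(a) Both problems have $(1+\varepsilon,f)$-approximations and $(2,1)$-approximations. For every fixed $\beta\ge1$, Problem 1 has a $(1+\varepsilon,\beta)$-approximation if and only if $\mathrm{VC}_f$ has a polynomial-time $\beta$-approximation.*
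- *(b) Unless P = NP, neither problem has an $(\alpha,1)$-approximation for any constant $\alpha<2$.*
- *(c) Unless P = NP, neither problem has a $(1+\varepsilon,f-1)$-approximation.*
- *(d) Suppose that $f\ne3$ or that the Unique Games Conjecture holds. Unless P = NP, Problem 1 has no $(1+\varepsilon,\beta)$-approximation for any real constant $\beta<f$.*

*Proof.* Since $1/f\le\varepsilon$, part (a) follows from Theorems 4, 5, and 7. The other parts combine Theorem 7 with Fact 2.

For (b), we may assume $\alpha\ge3/2$. Then $\lceil1/(\alpha-1)\rceil=2$, and Fact 2(a) applies. For (c), use Fact 2(a) when $f=2$ and Fact 2(b) when $f\ge3$, noting that $2<1+\sqrt2$. For (d), use Fact 2(c) when $f=2$, Fact 2(b) when $f\ge4$, and Fact 2(d) when $f=3$. ∎

## VII. Conclusions and Future Work

We extended minimal-capacity planning in decreasing consumption MDPs to targets at which agents cannot reload. A capacity margin of $\varepsilon$ can be traded for a factor $\lceil1/\varepsilon\rceil$ in team size, and this integer factor is best possible unless P = NP. For reload targets, the same decomposition gives exact algorithms that avoid computing pairwise minimal capacities.

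We do not claim that the running times are optimal, and we have not evaluated the algorithms experimentally. Natural next steps are to remove the factor $k$ from the routing bound, to allow cycles of zero consumption, and to treat agents with different capacities.

## References

[1] M. Cubuktepe, F. Blahoudek, and U. Topcu, "Polynomial-time algorithms for multi-agent minimal-capacity planning," arXiv:2105.01225, 2021.

[2] F. Blahoudek, T. Brázdil, P. Novotný, M. Ornik, P. Thangeda, and U. Topcu, "Qualitative controller synthesis for consumption Markov decision processes," in *Proc. CAV*, 2020.

[3] F. Blahoudek, P. Novotný, M. Ornik, P. Thangeda, and U. Topcu, "Efficient strategy synthesis for MDPs with resource constraints," arXiv:2105.02099, 2021.

[4] T. Brázdil, K. Chatterjee, A. Kučera, and P. Novotný, "Efficient controller synthesis for consumption games with multiple resource types," in *Proc. CAV*, 2012.

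[5] F. Nawaz and M. Ornik, "Multi-agent, multi-target path planning in Markov decision processes," arXiv:2205.15841, 2022.

[6] A. B. Asghar, S. Sundaram, and S. L. Smith, "Multi-robot persistent monitoring: Minimizing latency and number of robots with recharging constraints," arXiv:2303.08935, 2023.

[7] L. de Alfaro, "Formal verification of probabilistic systems," Ph.D. dissertation, Stanford University, 1997.

[8] D. E. Knuth, "A generalization of Dijkstra's algorithm," *Inf. Process. Lett.*, vol. 6, 1977.

[9] L. Khachiyan et al., "On short paths interdiction problems: Total and node-wise limited interdiction," *Theory Comput. Syst.*, vol. 43, 2008.

[10] S. Har-Peled, "Computing the k nearest-neighbors for all vertices via Dijkstra," arXiv:1607.07818, 2016.

[11] K. Chatterjee and M. Henzinger, "Efficient and dynamic algorithms for alternating Büchi games and maximal end-component decomposition," *J. ACM*, vol. 61, 2014.

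[12] R. E. Tarjan, "An improved algorithm for hierarchical clustering using strong components," *Inf. Process. Lett.*, vol. 17, 1983.

[13] R. Bar-Yehuda and S. Even, "A linear-time approximation algorithm for the weighted vertex cover problem," *J. Algorithms*, vol. 2, 1981.

[14] D. S. Hochbaum, "Approximation algorithms for the set covering and vertex cover problems," *SIAM J. Comput.*, vol. 11, 1982.

[15] D. S. Hochbaum and D. B. Shmoys, "A unified approach to approximation algorithms for bottleneck problems," *J. ACM*, vol. 33, 1986.

[16] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.

[17] Karthik C. S. and D. Minzer, "Improved multilayered PCPs and hypergraph vertex cover," arXiv:2609.06775, 2026.

[18] OpenAI, "The factor-two hardness threshold for vertex cover," preprint, github.com/openai/math, September 2026.

[19] S. Khot and O. Regev, "Vertex cover might be hard to approximate to within 2 − ε," *J. Comput. Syst. Sci.*, vol. 74, 2008.
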